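\documentclass[12pt]{amsart}

\usepackage{amsthm,amssymb,mathtools}
\usepackage[margin=2.5cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\argmin}{\operatorname{argmin}}

\begin{document}

\title[A short proof for the proximal point algorithm]{A short convergence proof for the proximal point algorithm for strongly quasiconvex functions in Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of N.\ Pischke's theorem, including its explicit rates, that the proximal point algorithm converges to the minimizer of a lower semicontinuous strongly quasiconvex function on a Hadamard space. The proof rests on a single inequality, the sum of those defining the function class and the space. One use of it shows that the iterates exist, and a second shows that each step contracts the distance to the minimizer. Neither weak convergence nor quasi-linearization is needed, and the resulting error bounds decay geometrically.
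\end{abstract}

\maketitle

\section{Introduction}

The proximal point algorithm of Martinet \cite{Mar1970} and Rockafellar \cite{Roc1976} approaches the problem
\[
\min_{x\in X}f(x)
\]
by passing from an iterate $x^k$ to a minimizer $x^{k+1}$ of $f+\frac{1}{2c_k}d^2(x^k,\cdot)$, where $c_k>0$. Its classical theory concerns convex functions on Hilbert spaces. Ba\v{c}\'ak \cite{Bac2013} carried that theory over to Hadamard spaces, while Lara \cite{Lar2022} showed that in $\mathbb{R}^n$ one can replace convexity by strong quasiconvexity in the sense of Polyak \cite{Pol1966}.

Pischke \cite{Pis2024} joined these two directions. For strongly quasiconvex functions on Hadamard spaces, he proved convergence with explicit bounds, of order $k^{-1/2}$ for the distance to the minimizer and of order $k^{-1}$ for the function values. His proof has two parts. The existence of the iterates is derived from the theory of weak convergence in Hadamard spaces: bounded sequences have weak cluster points, closed convex sets are weakly sequentially closed, and hence the functions involved are weakly lower semicontinuous. Convergence is derived from a variational inequality written with the quasi-linearization of Berg and Nikolaev \cite{BN2008}. This inequality gives Fej\'er monotonicity, a counting argument then locates a short step, and the metric Cauchy--Schwarz inequality shows that a short step ends near the minimizer. Despr\'es and Pischke \cite{DP2026} have since extended this approach to equilibrium problems, again with bounds of order $k^{-1/2}$. In $\mathbb{R}^n$, where compactness provides the iterates, Khanh and Lara \cite[Section 5]{KL2025} have proved geometric convergence, even for the larger class of strongly star quasiconvex functions.

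In this paper, we prove the full theorem of \cite{Pis2024} by applying one inequality, \eqref{key} below, twice. At the midpoint of a geodesic, it shows that a minimizing sequence for the proximal subproblem has a Cauchy subsequence. This replaces all of the weak convergence theory. Near an endpoint, it shows that a proximal step shrinks the distance to the minimizer by a fixed factor. This replaces the quasi-linearization, the counting argument and the Cauchy--Schwarz inequality, and it makes a separate proof of uniqueness unnecessary. It also extends the geometric convergence of \cite{KL2025}, for strongly quasiconvex functions, to Hadamard spaces.

Both steps adapt known ideas. The first is the midpoint argument familiar from the convex case (see \cite{Jos1995,Bac2014}). We add that convexity can be weakened to quasiconvexity once one passes to a subsequence along which the values of $f$ converge. In the second, we compare a proximal point with the points of a geodesic issuing from it, as do Lara \cite[Proposition 7]{Lar2022} and Pischke, and then let the geodesic parameter tend to zero, as is standard for convex functions \cite[Chapter 4]{AGS2008}. The term responsible for the contraction already occurs in Pischke's proof of Fej\'er monotonicity, where it is estimated by zero. Keeping it makes the later stages of his argument superfluous.

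Section \ref{sec:prelim} recalls the definition of Hadamard spaces, Section \ref{sec:prox} contains the inequality and its two applications, and Section \ref{sec:ppa} deduces the theorem.

\section{Preliminaries}\label{sec:prelim}

A metric space $(X,d)$ is \emph{geodesic} if any $u,v\in X$ are joined by a geodesic, that is, by a map $\sigma:[0,1]\to X$ with $\sigma(0)=u$, $\sigma(1)=v$ and $d(\sigma(s),\sigma(t))=|s-t|\,d(u,v)$ for all $s,t$. A \emph{Hadamard space} is a complete geodesic space in which
\[
d^2(x,\sigma(\lambda))\leq(1-\lambda)d^2(x,u)+\lambda d^2(x,v)-\lambda(1-\lambda)d^2(u,v)\tag{CN}\label{CN}
\]
for every such $\sigma$, every $x\in X$ and every $\lambda\in[0,1]$.\footnote{Often, as in \cite{Pis2024}, only the case $\lambda=1/2$ is postulated. This is equivalent: applied to subsegments of $\sigma$, that case says that the continuous function $\lambda\mapsto d^2(x,\sigma(\lambda))-\lambda^2d^2(u,v)$ is midpoint convex. It is then convex, which gives \eqref{CN}.} Geodesics in such a space are unique, and we write $(1-\lambda)u\oplus\lambda v$ for $\sigma(\lambda)$. Background and examples can be found in \cite{Bac2014}, but we use nothing beyond this definition.

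\section{(Strongly) quasiconvex functions and their proximal maps}\label{sec:prox}

Throughout this section, let $X$ be a nonempty Hadamard space, let $\gamma\geq0$ and let $f:X\to\mathbb{R}$ satisfy
\[
f((1-\lambda)u\oplus\lambda v)\leq\max\{f(u),f(v)\}-\lambda(1-\lambda)\frac{\gamma}{2}d^2(u,v)\tag{QC}\label{QC}
\]
for all $u,v\in X$ and $\lambda\in[0,1]$. Such an $f$ is called \emph{quasiconvex} if $\gamma=0$ and \emph{strongly quasiconvex} with value $\gamma$ if $\gamma>0$. It is \emph{lower semicontinuous} (lsc) if $f(y)\leq\liminf_n f(y_n)$ whenever $y_n\to y$.

Fix $x\in X$ and $\beta>0$. The set of proximal points of $x$ is
\[
\Prox_{\beta f}(x):=\argmin g,\qquad\text{where }g(y):=2\beta f(y)+d^2(x,y).
\]
Adding $2\beta$ times \eqref{QC} to \eqref{CN} gives
\begin{equation}\tag{$*$}\label{key}
\begin{split}
g((1-\lambda)u\oplus\lambda v)\leq{}&2\beta\max\{f(u),f(v)\}+(1-\lambda)d^2(x,u)+\lambda d^2(x,v)\\
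&-\lambda(1-\lambda)(1+\beta\gamma)d^2(u,v).
\end{split}
\end{equation}
We first use this with $\lambda=1/2$.

\begin{lemma}\label{lem:exist}
If $f$ is lsc and bounded below, then $\Prox_{\beta f}(x)\neq\emptyset$.
\end{lemma}
\begin{proof}
Choose $(y_n)$ with $g(y_n)\to m:=\inf g\in\mathbb{R}$. As $f$ is bounded below, the real sequence $d^2(x,y_n)$ is bounded. After passing to a subsequence, it converges to some $a$, and then $2\beta f(y_n)\to m-a$. By \eqref{key} with $\lambda=1/2$,
\[
\tfrac14d^2(y_i,y_j)\leq2\beta\max\{f(y_i),f(y_j)\}+\tfrac12d^2(x,y_i)+\tfrac12d^2(x,y_j)-m.
\]
As $i,j\to\infty$, the right-hand side tends to $(m-a)+a-m=0$. So $(y_n)$ is Cauchy, and its limit $y$ satisfies $g(y)\leq m$ because $g$ is lsc.
\end{proof}

We now use \eqref{key} with $\lambda\to0$.

\begin{lemma}\label{lem:contract}
If $p\in\Prox_{\beta f}(x)$ and $x^*\in\argmin f$, then
\[
(1+\beta\gamma)\,d^2(p,x^*)\leq d^2(x,x^*)-d^2(x,p).
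\]
\end{lemma}
\begin{proof}
Since $p$ minimizes $g$ and $\max\{f(p),f(x^*)\}=f(p)$, inequality \eqref{key} gives
\begin{align*}
0&\leq g((1-\lambda)p\oplus\lambda x^*)-g(p)\\
&\leq\lambda\left(d^2(x,x^*)-d^2(x,p)-(1-\lambda)(1+\beta\gamma)d^2(p,x^*)\right)
\end{align*}
for all $\lambda\in(0,1]$. Divide by $\lambda$ and let $\lambda\to0$.
\end{proof}

\section{The proximal point algorithm}\label{sec:ppa}

Starting from any $x^0\in X$, the algorithm with parameters $c_k>0$ successively selects arbitrary points
\[
x^{k+1}\in\Prox_{c_kf}(x^k).\tag{PPA}\label{PPA}
\]
The following is the main theorem of \cite{Pis2024}, with the bounds \eqref{eq:geom} added to its statement.

\begin{theorem}\label{thm:main}
Suppose that $X$ is a Hadamard space, that $f:X\to\mathbb{R}$ is lsc and strongly quasiconvex with value $\gamma>0$, that $\argmin f\neq\emptyset$, and that $c_k\geq c>0$ for all $k$. Then \eqref{PPA} is well-defined, $f$ has exactly one minimizer $x^*$, and every sequence generated by \eqref{PPA} satisfies $x^k\to x^*$ and $f(x^k)\to\min f$. For any $b\geq d^2(x^0,x^*)$ and all $k\geq0$,
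\begin{equation}\label{eq:geom}
d^2(x^k,x^*)\leq\frac{b}{(1+\gamma c)^k}\qquad\text{and}\qquad f(x^{k+1})-\min f\leq\frac{d^2(x^k,x^*)}{2c}.
\end{equation}
In particular, for every $\varepsilon>0$,
\begin{align}
d(x^k,x^*)&<\varepsilon\quad\text{for all }k\geq\varphi(\varepsilon),\label{eq:dist}\\
f(x^k)-\min f&<\varepsilon\quad\text{for all }k\geq\varphi(\sqrt{2c\varepsilon})+1,\label{eq:val}
\end{align}
where
\[
\varphi(\varepsilon):=\ceil*{\frac{4b}{\varepsilon^2((1-\lambda_0)\gamma c-\lambda_0)^2}}+1,\qquad\lambda_0:=\frac12\,\frac{\gamma c}{1+\gamma c}.
\]
\end{theorem}
\begin{proof}
Having a minimizer, $f$ is bounded below, so the iterates exist by Lemma \ref{lem:exist}. Let $x^*$ be any minimizer. Lemma \ref{lem:contract} gives $(1+\gamma c)d^2(x^{k+1},x^*)\leq d^2(x^k,x^*)$, and hence the first bound in \eqref{eq:geom}. The second holds because $2c_kf(x^{k+1})\leq2c_kf(x^*)+d^2(x^k,x^*)$ by the choice of $x^{k+1}$. Thus $x^k\to x^*$ and $f(x^k)\to\min f$. As a sequence has at most one limit, the minimizer is unique.

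It remains to compare \eqref{eq:geom} with $\varphi$. Note that $(1-\lambda_0)\gamma c-\lambda_0=\gamma c/2$. For $k\geq\varphi(\varepsilon)$, the binomial theorem therefore yields
\[
(1+\gamma c)^k>\frac{k(k-1)}{2}(\gamma c)^2\geq(k-1)(\gamma c)^2\geq\frac{16b}{\varepsilon^2}\geq\frac{b}{\varepsilon^2},
\]
which proves \eqref{eq:dist}. If $k\geq\varphi(\sqrt{2c\varepsilon})+1$, then $d^2(x^{k-1},x^*)<2c\varepsilon$ by \eqref{eq:dist}, and the second bound in \eqref{eq:geom} gives \eqref{eq:val}.
\end{proof}

We close with two remarks, neither of which is needed for the proof above.

\begin{remark}
Lemma \ref{lem:contract} also yields the exact worst-case rate for the distances. With $r=d(p,x^*)$ and $R=d(x,x^*)$, the triangle inequality gives $d^2(x,p)\geq(R-r)^2$. The lemma then implies $(2+\beta\gamma)r^2\leq2Rr$, so that $r\leq R/(1+\beta\gamma/2)$. For arbitrary parameters $c_k>0$, we obtain
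\[
d(x^k,x^*)\leq d(x^0,x^*)\prod_{j=0}^{k-1}\left(1+\frac{\gamma c_j}{2}\right)^{-1}.
\]
In particular, $\sum_kc_k=\infty$ suffices for $x^k\to x^*$. Equality holds for $f(y)=\gamma y^2/4$ on $X=[0,\infty)$, where $\Prox_{\beta f}(x)=\{x/(1+\beta\gamma/2)\}$. This function satisfies \eqref{QC}, since for $u\geq v\geq0$ and $z=(1-\lambda)u+\lambda v$ we have
\[
u^2-z^2=\lambda(u-v)(u+z)\geq2\lambda(u-v)z\geq2\lambda(1-\lambda)(u-v)^2.
\]
\end{remark}

\begin{remark}
Completeness and lower semicontinuity enter only through Lemma \ref{lem:exist}. As in \cite{Pis2024}, all estimates thus hold without these assumptions for any sequence satisfying \eqref{PPA}. With them, the hypothesis $\argmin f\neq\emptyset$, which we have kept from \cite{Pis2024}, is now known to hold automatically \cite[Corollary 3.10]{DP2026}.
\end{remark}

\end{document}
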